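# LINK ESTIMATION WHEN THE DESIGN DENSITY IS LOW AND THE INDEX IS UNKNOWN

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $p$-variate design, projected onto a line, usually becomes sparse at both ends of its range. Hall, Marron, Neumann and Titterington (1997) found the resulting rates of curve estimation for a given direction. We determine how far those rates extend to a single index model, where the direction is unknown. The errors are Gaussian, the link has a Lipschitz derivative, and the design density is known and bounded away from zero and infinity on a convex body in $\mathbb R^p$, $p\ge2$. Squared error of the link is integrated over the whole range of the index. On polytopes, and on ellipsoids other than balls centered at the origin, the unknown direction costs exactly two dimensions. The minimax rates are $n^{-5/(p+6)}$ and $n^{-10/(p+11)}$, respectively, which are the earlier rates with $p+2$ in place of $p$. On a centered ball the rate is unchanged for $p\le3$ and loses a power of $\log n$ for $p\ge4$. The centered disc and the centered three-dimensional ball are the only convex regions that permit the classical rate $n^{-4/5}$ in all directions.

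*Key words and phrases.* Convex body, design density, extrapolation, link function, minimax lower bound, single index model.

**1. Introduction.** Fitting a single index model,
$$Y=g(\theta\cdot Z)+\varepsilon,\tag{1.1}$$
involves smoothing against a projection of the covariate $Z\in\mathbb R^p$. Few observations have extreme values of the index $\theta\cdot Z$, and so theory for the link $g$ is commonly confined to the middle of its range. Yet the ends may be where the interest lies, as when a response appears only after a combined exposure passes a high threshold.

Hall, Marron, Neumann and Titterington (1997), referred to below as HMNT, analyzed local linear smoothing over the entire range. Suppose the projected density is of size $x^\alpha$ at distance $x$ from an end. Their formula (2.11) gives mean integrated squared error of order $n^{-4/5}$ if $\alpha<5/4$, and of order $n^{-5/(5+\alpha)}$ if $\alpha>5/4$. A rectangular prism has $\alpha=p-1$ in a generic direction, and an ellipsoid has $\alpha=(p-1)/2$. Hence, by their Remark 2.3, the classical rate holds on prisms for $p\le2$ and on ellipsoids for $p\le3$.

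These results treat $\theta$ as given. Model (1.1) is one of their stated motivations, and one would like to strengthen them by allowing $\theta$ to be estimated. Since $\theta$ is finite dimensional, that might be expected to cost nothing. We show that, in the minimax sense and under the conditions of Section 2, the cost is generally a power of $n$. On a square, for example, the rate falls from $n^{-4/5}$ to $n^{-5/8}$.

The reason is geometric. Near an end of the range, the sections of the design region perpendicular to $\theta$ have a small width, $\rho$ say. Tilt the regression surface through an angle $\delta$ about the tip of the region. The responses there change by about $\rho\delta g'$, but the graph of the link moves sideways by about $\delta$, and so changes by $\delta g'$. Variance is therefore inflated by $\rho^{-2}$. A projected density of size $\rho^{p-1}$ acts like one of size $\rho^{p+1}$, which is what two more covariates would produce.

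The same inflation affects prediction at points which lie outside the design region but whose index lies within the observed range. The possibility of such prediction is a recognized attraction of index models [Horowitz (2009), Chapter 2]. We find its minimax rate too, and there the choice of origin plays no part.

Work since HMNT has followed two lines. For univariate designs with a vanishing density, Gaïffas (2005) obtained pointwise minimax rates, and Antoniadis, Pensky and Sapatinas (2014) obtained global lower bounds and adaptive estimators. No direction is estimated there. For index models, Härdle, Hall and Ichimura (1993) had shown that a fixed link may be estimated on a trimmed range as well as if $\theta$ were known. Gaïffas and Lecué (2007) obtained the univariate minimax rate for the regression surface, with loss weighted by the design. Lepski and Serdyukova (2014) treated adaptive estimation of the surface, at a logarithmic cost, and Serdyukova (2026) gave pointwise lower bounds for an unknown orientation in multi-index models. We know of no earlier result exhibiting a polynomial cost, determined by the shape of the design region, for an unknown index.

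Section 2 states the rates and discusses their implications. An estimator which attains them is constructed in Section 3. Section 4 gives the example behind the polynomial lower bounds, and Section 5 contains the proofs.

**2. Formulas for the minimax risk.** We observe $n$ independent copies $(Y_i,Z_i)$ of the pair in (1.1), and impose four conditions.

On the design density $\psi$,

(2.1) $\psi$ vanishes outside a compact convex set $\mathcal D\subset\mathbb R^p$ with nonempty interior, where $p\ge2$, and is bounded away from zero and infinity on $\mathcal D$.

On the link,

(2.2) $g$ belongs to the class $\mathcal G$ of functions on $\mathbb R$ with $|g(0)|\le L$, $|g'(0)|\le L$ and $|g'(y)-g'(y')|\le L|y-y'|$, where $L>0$.

On the errors,

(2.3) $\varepsilon$ is $N(0,\sigma^2)$, with $\sigma>0$, and is independent of $Z$.

On the direction,

(2.4) $\theta$ lies in a closed cap $\Theta$ of the unit sphere, with angular radius in $(0,\pi/2)$.

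The last condition removes the ambiguity between $\{\theta,g(y)\}$ and $\{-\theta,g(-y)\}$. Estimators may depend on $\psi$, $L$, $\sigma$ and $\Theta$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ refer to large $n$, with constants that do not depend on $n$, $\theta$ or $g$.

Let $u(\theta)=\max_{z\in\mathcal D}\theta\cdot z$, so that the index has range $\mathcal I_\theta=[-u(-\theta),u(\theta)]$. Fix a ball $\mathcal B$ containing $\mathcal D$ in its interior. The minimax risks for the link and for prediction are
$$R_n=\inf_{\hat g}\sup_{\theta\in\Theta,\,g\in\mathcal G}E\int_{\mathcal I_\theta}\{\hat g(y)-g(y)\}^2\,dy,$$
$$R_n^*=\inf_{\hat m}\sup_{\theta\in\Theta,\,g\in\mathcal G}E\int_{\{z\in\mathcal B:\ \theta\cdot z\in\mathcal I_\theta\}}\{\hat m(z)-g(\theta\cdot z)\}^2\,dz .$$

Some of the lower bounds for $R_n$ require that

(2.5) $u$ is nonconstant on at least one of $\Theta$ and $-\Theta$.

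Unless $\mathcal D$ is a ball centered at the origin, (2.5) holds for some cap. If in addition $\mathcal D$ is an ellipsoid, then (2.5) holds for every cap, because $u$ is analytic on the sphere. We call $\mathcal D$ *rounded* if it is a union of closed balls of one positive radius. Ellipsoids are rounded.

THEOREM 2.1. *Assume* (2.1)–(2.4).

(a) *If $\mathcal D$ is a polytope, then*
$$R_n\asymp R_n^*\asymp n^{-5/(p+6)}.$$

(b) *If $\mathcal D$ is rounded, then*
$$R_n^*\asymp n^{-10/(p+11)},$$
*and under* (2.5) *the same is true of $R_n$.*

(c) *For every $\mathcal D$,*
$$n^{-10/(p+11)}\lesssim R_n^*\lesssim n^{-5/(p+6)}.$$
*The upper bound also holds for $R_n$, and under* (2.5) *so does the lower bound.*

THEOREM 2.2. *Assume* (2.1)–(2.4), *and let $\mathcal D$ be a ball centered at the origin. Then*
$$R_n\asymp\begin{cases}n^{-4/5},&p\le3,\\ (n^{-1}\log n)^{10/(p+9)},&p\ge4.\end{cases}$$

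Since $10/(p+11)<4/5$ for all $p\ge2$, the two theorems give the following counterpart of HMNT's dimension criterion.

COROLLARY 2.1. *Under* (2.1)–(2.3), *$R_n=O(n^{-4/5})$ for every cap $\Theta$ in* (2.4) *if and only if $p\le3$ and $\mathcal D$ is a ball centered at the origin.*

REMARK 2.1 (Two extra dimensions). The table gives the exponent $r$ in the rate $n^{-r}$. The rows for known $\theta$ are those of HMNT. The last row excludes centered balls.

| | $p=2$ | $p=3$ | $p=4$ | $p=5$ |
|---|---|---|---|---|
| Prism, $\theta$ known | 4/5 | 5/7 | 5/8 | 5/9 |
| Prism, $\theta$ unknown | 5/8 | 5/9 | 1/2 | 5/11 |
| Ellipsoid, $\theta$ known | 4/5 | 4/5 | 10/13 | 5/7 |
| Ellipsoid, $\theta$ unknown | 10/13 | 5/7 | 2/3 | 5/8 |

The lower bounds in Theorem 2.1(c) use only that $\psi$ is bounded and vanishes outside $\mathcal D$. They therefore apply to nonconvex design regions too, with $\mathcal D$ the convex hull of the support.

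REMARK 2.2 (Root-$n$ estimation of the direction). There is no conflict with root-$n$ consistency for a fixed link. Our least favorable links depend on $n$ and are flat except near one end. They are monotone and convex, so those shape constraints do not help.

Nor is exact flatness needed. Suppose $\mathcal D$ is a polytope and we require $|g'|\ge\mu$ everywhere, where $\mu$ lies between $n^{-(p+4)/(2p+12)}$ and a small constant. Step (i) of Section 5 shows that the minimax risk for the link is still at least of order
$$n^{-1}\mu^{-2(p+1)/(p+4)}.\tag{2.6}$$
On a square this is of larger order than $n^{-4/5}$ whenever $\mu=o(n^{-1/5})$. We do not claim that (2.6) is sharp.

REMARK 2.3 (Weighted loss). Weighting the squared error of the link by the density of $\theta\cdot Z$ does not always restore the classical rate. On a polytope, Step (i) gives the lower bound $n^{-(p+4)/(p+6)}$ for that loss. This is $n^{-3/4}$ when $p=2$ and $n^{-7/9}$ when $p=3$.

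REMARK 2.4 (Standardizing the covariates). An affine map turns an ellipsoid into the unit ball. It replaces $g$ by the curve obtained on rescaling $\mathcal I_\theta$ to $[-1,1]$. The new set of directions lies between two caps of the form (2.4), and the new class of links lies between two classes of the form (2.2). Theorem 2.2 thus gives the minimax rate for the rescaled curve on any ellipsoid. Standardization does not alter the rate for $R_n^*$. For a region other than an ellipsoid, every affine image satisfies (2.5) for some cap.

**3. Empirical choice of direction and link.** Our estimator is intended to show that the lower bounds are sharp, and we make no claim for its computational convenience. It matches local averages of the surface and its gradient, over windows that are thin in one direction and wide in the others. Such windows were used for index estimation by Hristache, Juditsky and Spokoiny (2001). Matching many local averages at once is the principle of Davies and Kovac (2001). Our tolerances also depend on the angle between the window and the candidate direction, which avoids a logarithmic factor.

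Fix an interior point $z_0$ of $\mathcal D$. For a unit vector $\omega$, define the *depth* $d_\omega(y)$ of $y\in\mathcal I_\omega$ to be 1 at $\omega\cdot z_0$, zero at the two endpoints, and linear in between. It is of the same order as the distance to the nearer endpoint.

By convexity, the section $\{z\in\mathcal D:\omega\cdot z=y\}$ contains a $(p-1)$-dimensional ball of radius $\gtrsim d_\omega(y)$. If $\mathcal D$ is rounded, it contains one of radius $\gtrsim d_\omega(y)^{1/2}$. Accordingly we take $\kappa=\frac12$ for rounded regions and $\kappa=1$ otherwise, and put
$$\alpha=\kappa(p-1),\qquad\beta=\kappa(p+1).$$

We use the scales $\tau=\frac14,\frac18,\dots,t$. The window at scale $\tau$ has transverse radius $\rho_\tau=c_0\tau^\kappa$ and bandwidth $h_\tau$, where $c_0$ is a small constant depending on $\mathcal D$ and $z_0$. There are two choices of $t$, $h_\tau$ and the tolerance $w_\tau$.

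*Case* A (general $\mathcal D$). Let $t$ be the smallest integer power of 2 not less than $n^{-1/(5+\beta)}$, and put
$$h_\tau=c_0t(t/\tau)^{2/7},\qquad w_\tau(\omega,\theta)=h_\tau^2\min\{1,\ \rho_\tau(1+|\omega-\theta|/\tau)\}.$$

*Case* B ($\mathcal D$ the unit ball and $z_0=0$). Let $t$ be the smallest integer power of 2 not less than $(n^{-1}\log n)^{1/(5+\alpha)}$, and put
$$h_\tau=c_0\max\{(n\tau^\alpha)^{-1/5},\ (n\tau^{1+\alpha}/\log n)^{-1/4}\},\qquad w_\tau(\omega,\theta)=h_\tau^2.$$
The first term in this maximum is HMNT's bandwidth.

In both cases
$$h_t\asymp t,\qquad h_\tau\le c_0\tau\le\rho_\tau,\qquad h_\tau\lesssim h_{2\tau}\le2^{-1/10}h_\tau.\tag{3.1}$$
Put $r_n=\sum_\tau\tau h_\tau^4$. Summing geometric series, and noting that $\alpha\ne5/4$, gives
$$r_n\lesssim n^{-5/(5+\beta)}\ \text{ in Case A},\qquad r_n\lesssim n^{-4/5}+(n^{-1}\log n)^{5/(5+\alpha)}\ \text{ in Case B}.\tag{3.2}$$

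Let $\Omega_\tau$ be a maximal $h_\tau$-separated set of unit vectors. For $\omega\in\Omega_\tau$, take the two sections perpendicular to $\omega$ at depth $\tau/4$. Let $v^-$ and $v^+$ be centers of balls of radius $\gtrsim\tau^\kappa$ within them; in Case B, use the centers of the sections. Write $z_\omega(y)$ for the point of the broken line $v^-z_0v^+$ at which $\omega\cdot z=y$. Then $|z_\omega'(y)|\lesssim1$. Define
$$A=h_\tau\,\omega\omega^T+\rho_\tau(I-\omega\omega^T).$$

If $d_\omega(y)\ge\tau/2$, then $z_\omega(y)=\lambda v^\pm+(1-\lambda)z_0$ with $1-\lambda\ge\tau/4$. The same convex combination of the flat ball about $v^\pm$ and a fixed ball about $z_0$ lies in $\mathcal D$. Hence, for small $c_0$,

(3.3) the window $\{z_\omega(y)+As:|s|\le1\}$ lies in $\mathcal D$, at distance $\gtrsim\tau$ from its boundary.

Let $K$ be a smooth, radially symmetric probability density supported on the unit ball. For a surface $m$, put $M(z)=\int m(z+As)K(s)\,ds$ and
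$$\Phi m(y)=\big(M\{z_\omega(y)\},\ A\nabla M\{z_\omega(y)\}\big)=\int m(z)\phi_y(z)\,dz,$$
where
$$\phi_y(z)=(\det A)^{-1}\,(K,-\nabla K)\big[A^{-1}\{z-z_\omega(y)\}\big].$$
All these quantities depend on $(\tau,\omega)$. By (3.3), an unbiased estimator of $\Phi m(y)$ is
$$\widehat\Phi(y)=n^{-1}\sum_{i=1}^nY_i\,\phi_y(Z_i)/\psi(Z_i).$$

Write $m_{\theta,g}(z)=g(\theta\cdot z)$, and define
$$\|f\|_{\tau,\omega}^2=\frac1\tau\int_{\tau/2\le d_\omega(y)\le5\tau}|f(y)|^2\,dy,\qquad T(\theta,g)=\max_\tau\max_{\omega\in\Omega_\tau}\frac{\|\widehat\Phi-\Phi m_{\theta,g}\|_{\tau,\omega}}{w_\tau(\omega,\theta)}.$$
The criterion $T$ is continuous on $\Theta\times\mathcal G$, under locally uniform convergence of links. Let $(\tilde\theta,\tilde g)$ be the first member of a fixed dense sequence for which $T\le1+\inf T$.

The range $\mathcal I_{\tilde\theta}$ need not cover $\mathcal I_\theta$. Let $\pi:\mathbb R\to\mathcal I_{\tilde\theta}$ be the map which fixes $\mathcal I_{\tilde\theta}$ and folds the rest of the line onto it by repeated reflection. Our estimators are
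$$\hat g(y)=\tilde g\{\pi(y)\},\qquad\hat m(z)=\hat g(\tilde\theta\cdot z).$$

THEOREM 3.1. *Assume* (2.1)–(2.4). *Uniformly over $\Theta\times\mathcal G$, the risks of $\hat g$ and $\hat m$ are $O(r_n)$ in Case* A, *and the risk of $\hat g$ is $O(r_n)$ in Case* B.

With (3.2), this gives all the upper bounds in Section 2. The radius of the ball in Theorem 2.2 affects only constants.

**4. Threshold example.** Suppose a direction $\theta_0$ interior to $\Theta$ and a point $v\in\mathcal D$ satisfy
$$\theta_0\cdot v=u(\theta_0),\qquad|z-v|\lesssim\{\theta_0\cdot(v-z)\}^\kappa\quad\text{for all }z\in\mathcal D.\tag{4.1}$$
In this section and in Step (i) below, $\kappa$ is either of $\frac12$ and 1 for which (4.1) holds, and again $\beta=\kappa(p+1)$.

Let $e$ be a unit vector perpendicular to $\theta_0$. If $v$ is not a multiple of $\theta_0$, choose $e$ so that $e\cdot v>0$. Take small constants $a,c_1>0$. For small $x>0$, $0<\delta\le c_1x$ and $0\le\mu\le L/2$, put
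$$\theta_1=\theta_0\cos\delta+e\sin\delta,\qquad g_j(y)=\mu y+a(y-\theta_j\cdot v+x)_+^2,\quad j=0,1.$$
Then $(\theta_j,g_j)\in\Theta\times\mathcal G$, and the corresponding surfaces are
$$m_j(z)=\mu\,\theta_j\cdot z+a\{\theta_j\cdot(z-v)+x\}_+^2.$$

On $\mathcal D$, both quadratic terms vanish unless $\theta_0\cdot(v-z)\le2x$. By (4.1), that part of $\mathcal D$ lies within $O(x^\kappa)$ of $v$ and has volume $O(x^{1+\kappa(p-1)})$. There the quadratic terms differ by $O(x\cdot\delta x^\kappa)$. Hence
$$\int_{\mathcal D}(m_0-m_1)^2\lesssim\delta^2(\mu^2+x^{3+\beta}).\tag{4.2}$$

The links are much further apart. If $e\cdot v>0$, their thresholds differ by $(\theta_1-\theta_0)\cdot v$, which is positive, of exact order $\delta$, and at most $x/4$. The interval $[u(\theta_0)-x/2,\ u(\theta_0)-x/4]$ lies in both ranges, and $g_0-g_1\gtrsim\delta x$ on it. Therefore
$$\int_{\mathcal I_{\theta_0}\cap\mathcal I_{\theta_1}}(g_0-g_1)^2\gtrsim\delta^2x^3.\tag{4.3}$$

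For prediction, take $\mu=0$; no condition on $e\cdot v$ is needed. Choose $r\in(0,1]$ so that the ball of radius $r$ about $v$ lies in $\mathcal B$. The set
$$\mathcal S=\{z:\ |z-v|\le r,\ \ e\cdot(z-v)\ge r/2,\ \ x/4\le\theta_0\cdot(v-z)\le x/2\}$$
has volume $\gtrsim x$. On it, $\delta\lesssim(\theta_1-\theta_0)\cdot(z-v)\le x/4$. Thus $\theta_j\cdot z\in\mathcal I_{\theta_j}$ for $j=0,1$, and
$$\int_{\mathcal S}(m_0-m_1)^2\gtrsim\delta^2x^3.\tag{4.4}$$

If $\theta_0$ is instead interior to $-\Theta$, the pairs $\{-\theta_j,g_j(-y)\}$ give the same conclusions.

**5. Proofs of the theorems.** Steps (i) and (ii) give the lower bounds. Steps (iii)–(vii) prove Theorem 3.1.

*Step* (i). *Lower bounds in Theorem* 2.1. We first verify (4.1). Let $\mathcal D$ be a polytope. For almost every $\theta_0$, the function $\theta_0\cdot z$ has a unique maximizing vertex $v$. Writing $z$ as a convex combination of vertices gives (4.1) with $\kappa=1$. The same applies to $-\theta_0$. At least one of the two vertices concerned is nonzero, and for almost every $\theta_0$ no nonzero vertex is a multiple of $\theta_0$.

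For general $\mathcal D$, regard $u$ as a convex, positively homogeneous function on $\mathbb R^p$. Aleksandrov's theorem states that a convex function has a second-order Taylor expansion almost everywhere [Evans and Gariepy (1992), Section 6.4]. Since $u$ is also Lipschitz, for almost every unit vector $\theta_0$ there is a $C>0$ such that
$$u(\theta_0+s)\le u(\theta_0)+v\cdot s+C|s|^2\quad\text{for all }s.$$
Here $v=\nabla u(\theta_0)$ is the point of $\mathcal D$ maximizing $\theta_0\cdot z$. For $z\in\mathcal D$ the left side is at least $(\theta_0+s)\cdot z$. Taking $s=(z-v)/(2C)$ gives $|z-v|^2\le4C\,\theta_0\cdot(v-z)$, which is (4.1) with $\kappa=\frac12$.

The component of $v$ perpendicular to $\theta_0$ is the gradient of $u$ on the sphere. Under (2.5) it is nonzero on a subset of $\Theta\cup(-\Theta)$ of positive measure, so we may arrange that $e\cdot v>0$.

Now take $\mu=0$, $x=n^{-1/(5+\beta)}$ and $\delta=c_1x$. The Kullback–Leibler divergence between the two sample distributions is $n(2\sigma^2)^{-1}\int(m_0-m_1)^2\psi$, which is bounded by (4.2). When the divergence between two hypotheses is bounded, the minimax squared error is at least a constant times their squared distance [Tsybakov (2009), Section 2.2 and Theorem 2.2]. Thus (4.3) and (4.4) give lower bounds of order $x^5=n^{-5/(5+\beta)}$. This is $n^{-5/(p+6)}$ for $\kappa=1$ and $n^{-10/(p+11)}$ for $\kappa=\frac12$.

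For Remark 2.3, note that both projected densities are $\gtrsim x^{p-1}$ on the interval used in (4.3). For (2.6), take $x=\mu^{2/(p+4)}$ and $\delta=c_1/(\mu n^{1/2})$. The lower restriction on $\mu$ ensures $\delta\le c_1x$, the divergence is again bounded, and $\delta^2x^3$ has the order (2.6).

*Step* (ii). *Lower bound in Theorem* 2.2. Take $\mathcal D$ to be the unit ball, so that $\mathcal I_\theta=[-1,1]$ for all $\theta$. Fixing $\theta$ gives $R_n\gtrsim n^{-4/5}$, by the classical univariate bound [Stone (1982)].

For the other bound we mix over directions, a device also used by Serdyukova (2026). Put $x=c(n^{-1}\log n)^{2/(p+9)}$ and $g_1(y)=a(y-1+x)_+^2$. There are $Q\gtrsim x^{-(p-1)/2}$ directions $\theta_j\in\Theta$ for which the sets $\{z\in\mathcal D:\theta_j\cdot z>1-x\}$ are disjoint. Let $m_j(z)=g_1(\theta_j\cdot z)$, and let $\Lambda_j$ be the likelihood ratio of $m_j$ against the zero surface. Under the zero surface,
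$$E(\Lambda_j\Lambda_k)=\Big\{\int\exp(m_jm_k/\sigma^2)\,\psi\Big\}^n.$$
This equals 1 if $j\ne k$, and is at most $\exp(Cnx^{(p+9)/2})$ if $j=k$. Consequently
$$\operatorname{var}\Big(Q^{-1}\sum_j\Lambda_j\Big)\le Q^{-1}\exp\big(Cc^{(p+9)/2}\log n\big)\to0$$
if $c$ is small. The mixture therefore approaches the null distribution in total variation. Each component of the mixture has link $g_1$, and so $R_n\gtrsim\int_{-1}^1g_1^2\asymp x^5$.

*Step* (iii). *Size of the criterion at the true model.* Let $(\theta,g)$ be the true pair, $m=m_{\theta,g}$ and $T_0=1+T(\theta,g)$. We show that
$$E(T_0^2)\lesssim1.\tag{5.1}$$

Let $\xi_i$ be independent, zero mean elements of a separable Hilbert space. Put $S=\|\sum\xi_i\|$ and $V=\sup_{\|f\|\le1}\sum E\langle f,\xi_i\rangle^2$. The moment form of Talagrand's inequality [Giné, Latała and Zinn (2000), Proposition 3.1] states that, for $q\ge2$ and an absolute constant $C$,
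$$(ES^q)^{1/q}\le C\Big\{ES+(qV)^{1/2}+q\big(E\max_i\|\xi_i\|^q\big)^{1/q}\Big\}.$$

Apply this to $S=\|\widehat\Phi-\Phi m\|_{\tau,\omega}$. Drop the subscript $\tau$ and put $N=nh\rho^{p-1}$. We have $|\phi_y|\lesssim n/N$ and $\int|\phi_y|^2\lesssim n/N$, so $ES^2\lesssim N^{-1}$. Also, $\phi_y(z)=0$ unless $|y-\omega\cdot z|\le h$. The Cauchy–Schwarz inequality in $y$ then gives $V\lesssim h/(\tau N)$, and we have $\|\xi_i\|\lesssim N^{-1}(1+|\varepsilon_i|)$. As checked below, $N\gtrsim h^{-4}$, so $N$ exceeds a power of $n$. Hence
$$(ES^q)^{1/q}\lesssim N^{-1/2}(1+qh/\tau)^{1/2},\qquad2\le q\le\log n.\tag{5.2}$$

In Case B, the definition of $h$ gives $Nh^4\gtrsim1+h\tau^{-1}\log n$. With $q=\log n$, the right side of (5.2) is $O(h^2)$. There are only polynomially many pairs $(\tau,\omega)$, and (5.1) follows on summing $q$th moments.

In Case A we have $\beta\ge\frac32$, and so
$$Nh^4\rho^2\asymp(\tau/t)^{\beta-10/7}\ge(\tau/t)^{1/14}.$$
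Take $q=36p$. For $r\ge h$, at most $O\{(r/h)^{p-1}\}$ points of $\Omega_\tau$ lie within $r$ of $\theta$. Therefore
$$\begin{aligned}ET(\theta,g)^q&\lesssim\sum_\tau(t/\tau)^{q/28}\sum_{\omega\in\Omega_\tau}\big\{\rho^q+(1+|\omega-\theta|/\tau)^{-q}\big\}\\&\lesssim\sum_\tau(t/\tau)^{9p/7}(\tau/h)^{p-1}\asymp\sum_\tau(t/\tau)^{9/7}\lesssim1.\end{aligned}$$
This proves (5.1).

*Step* (iv). *Consequences at one scale.* The rest of the argument is deterministic. Put $\tilde m=m_{\tilde\theta,\tilde g}$ and $\eta=|\tilde\theta-\theta|$. By the choice of $(\tilde\theta,\tilde g)$,
$$\|\Phi m-\Phi\tilde m\|_{\tau,\omega}\le T_0\{w_\tau(\omega,\theta)+w_\tau(\omega,\tilde\theta)\}\quad\text{for all }\tau,\omega.\tag{5.3}$$
The error $\eta$ need not be small. We show that if it is large, then the links must vary slowly. Define
$$\ell_\tau=\min(\eta,\tau),\quad\tau_*=\eta\quad\text{in Case A};\qquad\ell_\tau=\min(\eta\tau^{1/2},\tau),\quad\tau_*=\eta^2\quad\text{in Case B}.$$

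A *block* of scale $\tau$ is a component $J$ of $\{y:\tau\le d_\theta(y)\le4\tau\}$. Choose $\omega\in\Omega_\tau$ with $|\omega-\theta|\le h$. The map $y\mapsto\theta\cdot z_\omega(y)$ has slope $1+O(h)$, and $d_\theta\{\theta\cdot z_\omega(y)\}=d_\omega(y)+O(h)$. Since $h\le c_0\tau$, each block is covered by the image of one interval of integration in $\|\cdot\|_{\tau,\omega}$. For $y\in J$, let $z(y)$ be the point of the broken line with $\theta\cdot z(y)=y$.

Let $M$ and $\widetilde M$ be the smoothed versions of $m$ and $\tilde m$, and put $H(y)=\widetilde M\{z(y)\}$. We claim that
$$\int_J(g-H)^2+\ell_\tau^2\int_J(H')^2\lesssim T_0^2\tau h^4.\tag{5.4}$$

As $|A\theta|\le2h$ and $K$ is symmetric, $M\{z(y)\}=g(y)+O(h^2)$. Since $w_\tau\le h^2$, (5.3) bounds the first term in (5.4).

For the second term, (2.4) provides a unit vector $e$ with $e\cdot\theta=0$ and $e\cdot\tilde\theta\gtrsim\eta$. It satisfies $|A^{-1}e|\le|e\cdot\omega|/h+1/\rho\le2/\rho$. Now $\nabla M$ is parallel to $\theta$, and $\nabla\widetilde M$ is parallel to $\tilde\theta$. At $z(y)$, therefore,
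$$\eta|H'(y)|\lesssim|e\cdot\nabla\widetilde M|=|e\cdot\nabla(\widetilde M-M)|\le2\rho^{-1}|A\nabla(\widetilde M-M)|.$$
By (5.3), the root mean square of the right side over $J$ is $O\{T_0h^2(1+\eta/\tau)\}$ in Case A and $O(T_0h^2\tau^{-1/2})$ in Case B. This proves (5.4).

*Step* (v). *Increments of the link.* For $y\in J$ put
$$F_J(y)=|g(y)-H(y)|+\ell_\tau\sup_{y'\in J,\ y'\ne y}\frac{|H(y')-H(y)|}{|y'-y|}.$$
By (5.4) and the Hardy–Littlewood maximal inequality, $\int_JF_J^2\lesssim T_0^2\tau h_\tau^4$. Moreover,
$$|g(y)-g(y')|\lesssim F_J(y)+F_J(y')\quad\text{if }y,y'\in J\text{ and }|y-y'|\lesssim\ell_\tau.\tag{5.5}$$

At the extreme ends we use instead
$$\ell_t|g'(y)|\lesssim T_0t^2\quad\text{for }y\text{ within }O(t)\text{ of an endpoint of }\mathcal I_\theta.\tag{5.6}$$
To prove this, suppose $\ell_t>0$. The block of scale $t$ near that endpoint contains two points, a distance $\asymp t$ apart, at which $F_J\lesssim T_0t^2$. The values of $g$ there differ by $O(T_0t^3/\ell_t)$. The mean value theorem gives (5.6) at one point. It holds at the others because $g'$ is Lipschitz and $\ell_t\le t$.

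Cut $\mathcal I_\theta$ into *cells* at the points of depth $t,2t,\dots,\frac12$. A cell with depths in $[\tau,2\tau]$, $\tau\le\frac14$, has scale $\tau$. The two end cells have scale $t$, and the central cell has scale $\frac14$. On a cell of scale $\tau$ define
$$F(y)=T_0h_\tau^2+\sum_{J\ni y}F_J(y).$$
The integral of $F^2$ over that cell is $O(T_0^2\tau h_\tau^4)$, and so $\int_{\mathcal I_\theta}F^2\lesssim T_0^2r_n$.

Suppose the interval between $y,y'\in\mathcal I_\theta$ meets each cell in a set of length $O(\ell_\tau)$, where $\tau$ is the scale of that cell. Then
$$|g(y)-g(y')|\lesssim F(y)+F(y').\tag{5.7}$$
Indeed, in each cell strictly between $y$ and $y'$ choose a point at which $F\lesssim T_0h_\tau^2$. Two adjacent cells lie in a common block or within $O(t)$ of an endpoint, so (5.5) or (5.6) applies to each consecutive pair of points. By the geometric decrease in (3.1), the intermediate terms sum to $O\{F(y)+F(y')\}$.

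From the definition of $\ell_\tau$, (5.7) holds in each of three situations:

(I) both points have depth $\gtrsim\tau$ and $|y-y'|\lesssim\ell_\tau$, for some scale $\tau$;

(II) $\tau_*\gtrsim t$ and both points are within $O(\tau_*)$ of the same endpoint;

(III) we are in Case A and $|y-y'|\lesssim\eta$.

Inequality (5.3) is symmetric in the two models. Hence all these conclusions hold also for $\tilde g$ on $\mathcal I_{\tilde\theta}$, with a function $\widetilde F$ in place of $F$.

*Step* (vi). *Comparison of the links away from the ends.* Fix a large constant $C_1$, and call a block *deep* if its scale satisfies $\tau\ge C_1\tau_*$. We show that a deep block $J$ lies in $\mathcal I_{\tilde\theta}$, and that
$$\int_J\big\{(g-\tilde g)^2+\widetilde F^2\big\}\lesssim T_0^2\tau h_\tau^4.\tag{5.8}$$

Let $y\in J$, $|s|\le1$ and $z=z(y)+As$. Then
$$|\theta\cdot z-y|\le2h_\tau,\qquad|\tilde\theta\cdot z-\theta\cdot z|\lesssim\ell_\tau\le C_1^{-1/2}\tau.$$
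The second bound is immediate in Case A. In Case B, $z(y)$ is a multiple of $\omega$ and $(\tilde\theta-\theta)\cdot\theta=-\eta^2/2$. Thus $|(\tilde\theta-\theta)\cdot z|\lesssim\eta^2+\eta h_\tau+\eta\rho_\tau\lesssim\eta\tau^{1/2}$.

The endpoints of the two ranges differ by $O(\ell_\tau)$ in Case A and coincide in Case B. So, for small $c_0$ and large $C_1$, the points $y$, $\theta\cdot z$ and $\tilde\theta\cdot z$ all lie in $\mathcal I_{\tilde\theta}$ at depth $\asymp\tau$. Apply (5.7) for $\tilde g$, in situation (I), to the last two of them, and average over $s$. By Taylor's formula and the symmetry of $K$,
$$|H(y)-\tilde g(y)|\lesssim h_\tau^2+\int\big\{\widetilde F(\theta\cdot z)+\widetilde F(\tilde\theta\cdot z)\big\}K(s)\,ds.$$

The existence of a deep block forces $\tau_*\le1/(4C_1)$, so $\eta$ is small. For fixed $s$, both arguments of $\widetilde F$ are then functions of $y$ with slope in $[\frac12,2]$. They range over boundedly many cells, each of scale $\asymp\tau$, as does $y$ itself. Squaring, integrating over $J$ and using (5.4) gives (5.8).

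*Step* (vii). *Completion.* Let $F_1=F+|g-\tilde g|+\widetilde F$ on the union of the deep blocks, and $F_1=F$ elsewhere in $\mathcal I_\theta$. Then $\int F_1^2\lesssim T_0^2r_n$. Take $y\in\mathcal I_\theta$ and $y^*\in\mathcal I_{\tilde\theta}$, with $|y^*-y|\lesssim\eta$ in Case A and $y^*=y$ in Case B. We claim that
$$|\tilde g(y^*)-g(y)|\lesssim F_1(y)+\widetilde F(y^*).\tag{5.9}$$
If $y$ is in a deep block, this follows from (III) for $\tilde g$ in Case A, and is trivial in Case B. For the remaining $y$ there are three possibilities.

First suppose $C_1\tau_*\le t$, so that $y$ is in an end cell. By (5.8), $g-\tilde g$ has root mean square $O(T_0t^2)$ on the adjacent block, whose length is $\asymp t$. Since $g-\tilde g$ has a Lipschitz derivative, linear extrapolation gives $|g(y)-\tilde g(y)|\lesssim T_0t^2$. Also $|y^*-y|\lesssim\ell_t$, so (5.6) for $\tilde g$ gives $|\tilde g(y^*)-\tilde g(y)|\lesssim T_0t^2$. Both bounds are $O\{F(y)\}$.

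Next suppose $t<C_1\tau_*\le\frac14$. The deep block nearest to $y$ has scale $\tau\asymp\tau_*$. By (5.8), it contains a point $y_0$ with $F_1(y_0)\lesssim T_0h_\tau^2\le F(y)$. Situation (II) applies to $g$ at $(y,y_0)$ and to $\tilde g$ at $(y_0,y^*)$. Adding the two increments and $|g(y_0)-\tilde g(y_0)|$ gives (5.9).

Finally suppose $C_1\tau_*>\frac14$. Then $\eta\gtrsim1$, and (II) covers all pairs of points, for both links. In the block of scale $\frac14$ choose $y_0$ with $F(y_0)\lesssim T_0h_{1/4}^2$. Then $|g(y)-H(y_0)|\lesssim F(y)$. Now $H(y_0)$ is the mean of $\tilde g(W)$, where $W=\tilde\theta\cdot\{z(y_0)+As\}$ and $s$ has density $K$. By (3.3), $W$ has depth $\gtrsim1$ in $\mathcal I_{\tilde\theta}$. Its density is bounded, because $|A\tilde\theta|\gtrsim1$. The mean of $\widetilde F(W)$ is therefore $O(T_0h_{1/4}^2)$. Averaging (5.7) for $\tilde g$ at $(W,y^*)$ gives $|H(y_0)-\tilde g(y^*)|\lesssim F(y)+\widetilde F(y^*)$, and (5.9) follows.

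The folding map moves a point by at most twice its distance from $\mathcal I_{\tilde\theta}$. We may therefore use (5.9) with $y^*=\pi(y)$. In Case A we may also use it with $y=\theta\cdot z$ and $y^*=\pi(\tilde\theta\cdot z)$, for any $z\in\mathcal B$ such that $\theta\cdot z\in\mathcal I_\theta$. The map $\pi$ has slope $\pm1$ and bounded multiplicity on bounded sets, and the sections of $\mathcal B$ have bounded area. Squaring (5.9) and integrating thus bounds each loss by a constant multiple of
$$\int_{\mathcal I_\theta}F_1^2+\int_{\mathcal I_{\tilde\theta}}\widetilde F^2\lesssim T_0^2r_n.$$
Theorem 3.1 now follows from (5.1). With Steps (i) and (ii), this proves Theorems 2.1 and 2.2. $\square$
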